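# How Far Poisson Targeting Can Be Improved: Sharp Limits for Filtering Reaction Networks from Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The targeting method of Rathinam and Yu filters a stochastic reaction network from exact snapshots. It draws reaction counts that match the data and then interpolates with inhomogeneous Poisson processes. We determine how efficient any method of this form can be as the system size $V$ tends to infinity. We assume classical scaling, positive rates along the deterministic trajectory, and data within $O(\sqrt V)$ of that trajectory. Over all count distributions and all intensities, the best limiting effective sample fraction is an explicit spectral product. We give a scheme that attains it after a negligible truncation of the weights, and we solve the same problem for randomized intensities. In a simple fluorescence model, the optimum for non-randomized intensities is zero exactly when the snapshot interval reaches an explicit critical length. At a stable equilibrium with Jacobian $J$, letting $V\to\infty$ first, approximating the posterior of the path over a long window of length $\Delta$ without resampling requires at least $\exp((|\operatorname{tr}J|/4-o(1))\Delta)$ particles, even with randomized intensities. The constant $1/4$ is optimal.

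## 1 Introduction

A stochastic reaction network observed exactly at discrete times is hard to filter, because forward simulations rarely reproduce the data. The targeting method of Rathinam and Yu [1] avoids this in two steps. It first draws reaction counts that satisfy the linear constraints imposed by the next snapshot. It then places the events of each channel according to a conditioned inhomogeneous Poisson process. Boys, Wilkinson and Kirkwood [2] used the same interpolation within MCMC.

The user must choose the intensities, the split into free and slaved reactions, and when to start targeting or to resample. Rathinam and Yu explore these choices numerically and leave their optimization open. Their efficiency estimate [1, Appendix A] covers the weight of the first step only. In their experiments it is the weight of the second step that collapses over long intervals.

In this paper we optimize over a class containing every choice of intensities and of splitting. We work in the large volume limit, under Assumptions 1 and 2 below, and obtain three results.

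1. The weights have a best possible limiting distribution, determined by the eigenvalues $\theta_i$ of an operator built from the linear noise approximation. The best effective sample fraction is $\prod_i\sqrt{2\theta_i-1}/\theta_i$, or zero if some $\theta_i\le1/2$.
2. Randomizing the intensities removes the factors with $\theta_i<1$ and no others.
3. At a stable equilibrium, the number of particles needed to approximate the posterior of the path grows exponentially in the length of the interval. We find the exact exponent for non-randomized intensities. We also prove a lower bound that applies between any two resampling times.

We know of no earlier limit on the efficiency of this class of proposals, but several of our tools have precedents. Chatterjee and Diaconis [3] showed that the sample size in importance sampling is governed by relative entropy, and Agapiou et al. [4] studied second moments of Gaussian weights. The convergence of Girsanov densities to exponentials of a second Wiener chaos goes back to Sznitman [5]. Mean field Gibbs measures are compared with particular product measures and their mixtures in [6, 7]. Socoll and Barbour [8] obtain local limit theorems for population processes from the smoothness of point probabilities, and Conforti [9] compares bridges of counting processes with Poisson bridges. The new point here is the exact optimization over all interpolations, conditionally on exact data. Proposals whose rates respond to the current state [10, 11, 12] lie outside our class.

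Section 2 defines the class of methods and Section 3 states the results. Section 4 evaluates the optimum in examples, and Section 5 compares it with the experiments of [1]. Section 6 concludes. Appendix A contains the Gaussian calculations and Appendix B the passage to the limit.

## 2 Reaction Networks and the Optimal Targeting Problem

Consider a network with $n$ species, $m$ channels, stoichiometric matrix $\nu$ and propensities $a_j$. Its state is $Z(t)=Z(0)+\nu R(t)$, where $R$ counts the reactions. We write $Z=(X,Y)$, where $Y$ is observed, and let $\nu''$ consist of the rows of $\nu$ belonging to $Y$. The network is indexed by a system size $V\to\infty$.

**Assumption 1.** The processes are nonexplosive. The equation $\dot{\bar z}=\nu\alpha(\bar z)$ has a solution $\bar z=(\bar x,\bar y)$ on $[0,T]$ lying in an open set $U\subset(0,\infty)^n$, on which the $\alpha_j$ are positive and $C^2$. For $z/V\in U$ we have $a_j(z)=V\alpha_j^V(z/V)$, where $\|\alpha^V-\alpha\|_{C^2(U)}=O(1/V)$.

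This covers classically scaled mass action kinetics with positive initial concentrations, provided neither the processes nor the rate equation explode.

**Assumption 2.** The initial state $z_0=(x_0,y_0)=V\bar z(0)+O(\sqrt V)$ is deterministic. The observation satisfies $y=V\bar y(T)+O(\sqrt V)$ and $y-y_0\in\nu''\mathbb Z^m$.

Thus $y$ may lie any fixed number of standard deviations from its mean. Let $\pi_V$ be the law of the path $(Z(0),R)$ given $Y(T)=y$.

A **Poisson scheme** draws an initial state $z_0$ and a count vector $k$ from an arbitrary law. It then draws all event times independently, the $k_j$ times of channel $j$ having an arbitrary common density $f_j(\cdot\mid z_0,k)$. In a **Cox scheme** the densities may also depend on further random variables. Everything may depend on $V$ and $y$.

The targeting algorithm of [1] is a Poisson scheme for every choice of intensities and of free reactions. The second stage of its two-stage variant is a Cox scheme. So is each particle's segment between two consecutive resampling times.

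A scheme carries a weight $W\ge0$, normalized so that $\mathbb EW=1$. Its effective sample fraction is $\mathrm{ESF}=1/\mathbb EW^2$. We call a sequence of weighted schemes *asymptotically exact* if the weighted law $\mathbb E[W;\text{path}\in\cdot\,]$ is within $o(1)$ of $\pi_V$ in total variation. The weights of the targeting algorithm have no bias at all [1, Theorem 1].

## 3 The Best Targeting Algorithm

Section 3.1 introduces the quantity we optimize and Section 3.2 the operator that determines the optimum. Sections 3.3 and 3.4 give the optimum and a scheme attaining it. Section 3.5 treats long intervals.

### 3.1 Overlap and Sample Size

For probability measures $\pi,Q$ and $s\ge0$, define
$$O_s(\pi,Q)=\int\min(d\pi,s\,dQ)=\min_E\{\pi(E^c)+sQ(E)\}.$$
We use three elementary facts.

**(F1)** If a scheme has law $Q$ and weighted law $\pi$, then $\mathbb E\min(W,s)\le O_s(\pi,Q)$, with equality when $W=d\pi/dQ$. Also $\mathbb EW^2=2\int_0^\infty(1-\mathbb E\min(W,s))\,ds$.

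**(F2)** Suppose $N_s$ particles, possibly dependent, have average law $Q$, and $O_{N_s}(\pi,Q)\le\delta$. The minimizing event $E$ has $\pi(E)\ge1-\delta$. By the union bound, with probability at least $1-\delta$ it contains no particle. No reweighting can repair this.

**(F3)** With $N_s$ independent particles and $W=d\pi/dQ$, the self-normalized estimate of a functional bounded by one has mean absolute error at most $4(1-O_s(\pi,Q))+2\sqrt{s/N_s}$. To see this, split $W=\min(W,s)+(W-s)_+$ and use $\mathbb E\min(W,s)^2\le s$, as in [3].

### 3.2 The Interpolation Operator

Let $\lambda(t)=\alpha(\bar z(t))$ and $\Lambda(t)=\int_0^t\lambda$. With $\nabla\alpha$ the $m\times n$ Jacobian, put
$$\sigma(t)=\nu\operatorname{diag}(\lambda(t))^{1/2},\qquad G(t)=\operatorname{diag}(\lambda(t))^{-1/2}\,\nabla\alpha(\bar z(t)).$$
On $H=L^2([0,T];\mathbb R^m)$ define the Volterra operator
$$(Au)(t)=G(t)\int_0^t\sigma(t')u(t')\,dt'.$$
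Let $\Pi$ be the orthogonal projection onto $H_0=\{u:\int_0^T\sqrt{\lambda_j}\,u_j=0\text{ for all }j\}$, and set
$$\hat\Gamma=(I-A)^*(I-A),\qquad \Gamma=\Pi\hat\Gamma|_{H_0}.$$

The operator $\Gamma$ is positive and invertible, and $\Gamma-I$ is Hilbert–Schmidt with range in the continuous functions. So $H_0$ has an orthonormal eigenbasis $e_i$, with eigenvalues $\theta_i>0$ satisfying $\sum(\theta_i-1)^2<\infty$. The function $e_i$ is continuous whenever $\theta_i\ne1$.

For independent standard normal variables $g_i$, define
$$W_*=\prod_i\sqrt{\theta_i}\,e^{-(\theta_i-1)g_i^2/2},\qquad W_+=\prod_{i:\theta_i>1}\sqrt{\theta_i}\,e^{-(\theta_i-1)g_i^2/2}.$$
By Kakutani's theorem [13], these products converge in $L^1$ to positive limits. Put $\Phi_*(s)=\mathbb E\min(W_*,s)$ and $\Phi_+(s)=\mathbb E\min(W_+,s)$. Both functions are continuous, concave and nondecreasing, with limits $0$ and $1$ at $s=0$ and $s=\infty$.

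### 3.3 The Optimum

**Theorem 1.** Under Assumptions 1 and 2, for every $s>0$,
$$\lim_{V\to\infty}\ \sup_{Q\text{ Poisson}}O_s(\pi_V,Q)=\Phi_*(s),\qquad \lim_{V\to\infty}\ \sup_{Q\text{ Cox}}O_s(\pi_V,Q)=\Phi_+(s).$$
In each class, one sequence of schemes with $\pi_V\ll Q_V$ attains the limit for all $s$ at once. For Poisson schemes it is Algorithm 1 below.

The proof is in Appendix B. By (F1), the theorem says that $W_*$ is the smallest achievable limiting weight of a Poisson scheme in the convex order.

**Theorem 2.** Under Assumptions 1 and 2, the largest value of $\limsup_V\mathrm{ESF}$ over asymptotically exact sequences of Poisson schemes is
$$\mathrm{ESF}_*=\begin{cases}\displaystyle\prod_i\frac{\sqrt{2\theta_i-1}}{\theta_i}&\text{if all }\theta_i>1/2,\\[2mm]0&\text{otherwise.}\end{cases}$$
For Cox schemes the largest value is $\mathrm{ESF}_+=\prod_{\theta_i>1}\sqrt{2\theta_i-1}/\theta_i$, which is always positive.

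**Proof.** Gaussian integration gives $\mathbb EW_*^2=1/\mathrm{ESF}_*$. By (F1), Theorem 1 and Fatou's lemma, every asymptotically exact sequence of Poisson schemes has $\liminf\mathbb EW^2\ge\mathbb EW_*^2$.

For the optimal sequence take $W_V=d\pi_V/dQ_V$. Since $\mathbb E\min(W_V,s)\to\Phi_*(s)$ for all $s$, the first two moments of $\min(W_V,b)$ converge to those of $\min(W_*,b)$ for each fixed $b$. Now let $b=b_V\to\infty$ slowly enough, and normalize $\min(W_V,b_V)$. The discarded mass tends to zero and the ESF tends to $\mathrm{ESF}_*$. The Cox case is identical. ∎

**Remark 1.** The optimum depends neither on $y$ nor on which species are observed. It is the cost of interpolation alone. It also limits the estimation of state probabilities. With unbiased weights, the delta-method variance constant for an event $E$ of posterior probability $p$ is $\mathbb E[W^2(1_E-p)^2]\ge\min(p,1-p)^2/\mathrm{ESF}$.

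### 3.4 An Optimal Poisson Scheme

Introduce the scaled variables
$$\xi(t)=\frac{R(t)-V\Lambda(t)}{\sqrt V},\qquad\zeta=\frac{z_0-V\bar z(0)}{\sqrt V},\qquad\eta=\frac{k-V\Lambda(T)}{\sqrt V}.$$
The linear noise approximation [14, Chapter 11] of $\xi$ solves
$$d\xi=\nabla\alpha(\bar z)(\zeta+\nu\xi)\,dt+\operatorname{diag}(\lambda)^{1/2}dB,\qquad\xi(0)=0.\tag{1}$$
Let $\mathsf n_\zeta$ be the Gaussian density of its value at time $T$. Let $v_\eta\in H_0^\perp$ have components $\eta_j\sqrt{\lambda_j}/\Lambda_j(T)$, and define
$$\mu=\mu(\zeta,\eta)=\Gamma^{-1}\Pi(I-A)^*\big(G\zeta-(I-A)v_\eta\big)\in H_0.\tag{2}$$
This is a continuous function of time. It is linear in $(\zeta,\eta)$, so it can be precomputed.

**Algorithm 1.**

1. Draw $k$ from $\{k\in\mathbb Z_+^m:\nu''k=y-y_0\}$ with probability proportional to $\mathsf n_\zeta(\eta)$.
2. For each $j$, draw $k_j$ independent times with density proportional to $\lambda_j(t)\exp\big(\mu_j(t)/\sqrt{V\lambda_j(t)}\big)$.
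3. Weight the path by the ratio of its likelihood under the network to its proposal density.

In contrast with [1], no reaction is slaved, and the intensities are chosen after the counts are drawn.

### 3.5 Long Intervals and Resampling

Call a species *active* if some $\alpha_j$ depends on it. Without changing $A$, we may delete the inactive rows of $\sigma$ and the inactive columns of $G$, and then restrict to the range of $\sigma$. After this reduction, $\sigma$ has full row rank $n_*$.

**Assumption 3.** The active components of $\bar z$ are constant in time, $n_*\ge1$, and all eigenvalues of the reduced Jacobian $J=\sigma G$ have negative real part.

Let $\Sigma$ solve $J\Sigma+\Sigma J^\top+\sigma\sigma^\top=0$, and put
$$\kappa=\tfrac12\operatorname{tr}(G\Sigma G^\top),\qquad\kappa_0=\tfrac14|\operatorname{tr}J|.$$

**Theorem 3.** Suppose that Assumptions 1–3 hold for every $T$. Fix $r,\delta>0$. Say that a particle system *fails* if some event of posterior probability at least $1-\delta$ contains no particle with probability at least $1-\delta$. There is $\Delta_0$ such that the following hold for all sufficiently large $V$.

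(a) Let $r<\kappa$, $T\ge\Delta_0$ and $N_s\le e^{rT}$. Then $N_s$ draws from any Poisson scheme fail.

(b) Let $r>\kappa$, $T\ge\Delta_0$ and $N_s\ge e^{rT}$. Then Algorithm 1 estimates each path functional bounded by one with mean absolute error at most $\delta$.

(c) Let $r<\kappa_0$, fix a window in $[0,T]$ of length $\Delta\ge\Delta_0$, and let $N_s\le e^{r\Delta}$. Suppose that on this window every particle coincides with one of $N_s$ segments, each of which has the law of a Cox scheme. Then the system fails, whatever weights are used and whatever is done outside the window.

Moreover $\kappa\ge\kappa_0$, and equality occurs for some networks.

The proof is in Appendix A.2. Part (c) limits the resampling remedy of [1]. In this regime, the gaps between resampling times can be at most about $4\log N_s/|\operatorname{tr}J|$. The trace is the sum of all relaxation rates, so one fast reversible reaction forces frequent resampling even if it has no bearing on the data.

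## 4 Examples

The optimum has a closed form when $n_*=1$. Write $\gamma=-J$ and $b=(|\sigma|^2|G|^2-\gamma^2)^{1/2}$, so that $\kappa=(\gamma^2+b^2)/(4\gamma)$. Define the entire function
$$D(x,w)=\frac{\sinh x}{x}+w^2\,\frac{x\sinh x-2\cosh x+2}{x^4}.$$

**Proposition 1.** Suppose that Assumptions 1 and 3 hold with $n_*=1$. Let $T_c=\pi\sqrt{2/(b^2-\gamma^2)}$ if $b>\gamma$, and $T_c=\infty$ otherwise. Then $\mathrm{ESF}_*=0$ for $T\ge T_c$, and for $T<T_c$,
$$\mathrm{ESF}_*=\frac{D\big(T\sqrt{2(\gamma^2-b^2)},\,2bT\big)^{1/2}}{D(\gamma T,\,bT)}>0.\tag{3}$$

The proof is in Appendix A.3.

### 4.1 Example 1: Pure Death

For $S\to\varnothing$ with rate constant $c$ we have $\dot\lambda=-c\lambda$. Given $u\in H_0$, let $F(t)=\int_0^t\sqrt\lambda\,u$, which vanishes at both endpoints. Integration by parts gives
$$\|(I-A)u\|^2=\int\frac{(\dot F+cF)^2}{\lambda}=\int\frac{\dot F^2}{\lambda}=\|u\|^2.$$
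So $\Gamma=I$ and $\mathrm{ESF}_*=1$, in agreement with the fact that the conditioned death times are independent.

### 4.2 Example 2: Reversible Isomerization

Consider $S_1\leftrightarrow S_2$ with rate constants $c_1,c_2$, at equilibrium with common flux $f$. Then $\sigma=\sqrt f\,(1,-1)$ and $G=(-c_1,c_2)^\top/\sqrt f$. Hence $\gamma=c_1+c_2$, $b=|c_1-c_2|$ and $T_c=\infty$. When $c_1=c_2$ we have $\kappa=\gamma/4=\kappa_0$, so the constant in Theorem 3(c) cannot be improved.

### 4.3 Example 3: A Fluorescent Reporter

Rathinam and Yu suggest modelling measurement by the emission of photons. The simplest such network is
$$\varnothing\xrightarrow{Vc_0}S,\qquad S\xrightarrow{c_1}\varnothing,\qquad S\xrightarrow{c_2}S+P.$$
The species $P$ is inactive, so its initial count is immaterial. At equilibrium for $S$,
$$\sigma=\sqrt{c_0}\,(1,-1,0),\qquad G=\big(0,\,c_1,\,\sqrt{c_1c_2}\big)^\top/\sqrt{c_0}.$$
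Thus $\gamma=c_1$, $b^2=c_1^2+2c_1c_2$, and
$$T_c=\frac{\pi}{\sqrt{c_1c_2}},\qquad\kappa=\frac{c_1+c_2}{2}.$$
For $T\ge T_c$, every asymptotically exact sequence of Poisson schemes has $\mathrm{ESF}\to0$ as $V\to\infty$. For $T<T_c$, a positive limit is attainable. A brighter reporter shortens the critical interval.

## 5 Comparison with Numerical Experiments

Rathinam and Yu simulate Example 2 with $c=(1,1.5)$ and $200$ molecules. Their initial state $(100,100)$ differs from equilibrium by about $1.4\sqrt{200}$ in each coordinate. The table compares their effective sample fractions without resampling to (3), evaluated at $\gamma=2.5$ and $b=0.5$.

| $T$ | Reported, common observation | Reported, rare observation | $\mathrm{ESF}_*$ |
|---|---|---|---|
| 2 | 0.43–0.44 | 0.21–0.31 | 0.58 |
| 10 | 0.005 | 0.003 | 0.0028 |

The comparison is only indicative. Here $V$ is finite, and a small ESF tends to be overestimated from a limited sample. It suggests that better intensities offer a modest gain at $T=2$, and that no choice of intensities would prevent the collapse at $T=10$.

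## 6 Conclusion

Under Assumptions 1 and 2, we have found the exact large volume optimum for filters that draw reaction counts and then interpolate with Poisson or Cox processes. To exceed it, a method must resample, respond to the current state, or otherwise give up the conditional independence of its event times. Our results do not cover low copy number species or observations at distance of order $V$ from the deterministic trajectory. They also give no rate of convergence in $V$.

## Appendix A: Calculations in the Gaussian Limit

### A.1: The Limiting Likelihood

Let $B$ be a standard Brownian motion in $\mathbb R^m$, and write $B(u)=\int u\cdot dB$ and $g_i=B(e_i)$. Put $\xi^\infty=\int\operatorname{diag}(\lambda)^{1/2}dB$, $\chi=\zeta+\nu\xi^\infty$, and
$$L_\infty=\exp\Big(\int_0^TG\chi\cdot dB-\frac12\int_0^T|G\chi|^2dt\Big).$$
This is the Girsanov density of the linear equation (1), so $\mathbb EL_\infty=1$.

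The logarithm of $L_\infty$ is the sum of a constant, the linear term $B((I-A)^*G\zeta)$, and the centered quadratic form of the operator $-\frac12(\hat\Gamma-I)$. Split the noise along $H_0\oplus H_0^\perp$. The second component equals $v_{\xi^\infty(T)}$ and is independent of the $g_i$. This gives $\log L_\infty=\ell(\zeta,\xi^\infty(T))$, where
$$\ell(\zeta,\eta)=c(\zeta,\eta)+B(\Gamma\mu)-\frac12\sum_i(\theta_i-1)(g_i^2-1).\tag{4}$$
Here $c$ is a quadratic polynomial and $\mu$ is given by (2).

Consequently, under the normalized density $e^{\ell(\zeta,\eta)}$, the $g_i$ are independent with laws $N(\mu_i,1/\theta_i)$, where $\mu_i=\langle\mu,e_i\rangle$. Also, $\mathsf n_\zeta(\eta)$ is the product of $\mathbb Ee^{\ell(\zeta,\eta)}$ and the density of $\xi^\infty(T)$ at $\eta$.

### A.2: Proof of Theorem 3

Write $\operatorname{ent}(\theta)=\frac12(\log\theta+1/\theta-1)$. Under the measure tilted by $W_*$, the variable $\log W_*$ has mean and variance
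$$K_*=\sum_i\operatorname{ent}(\theta_i),\qquad\frac12\sum_i(1-1/\theta_i)^2.$$
Moreover, $\Phi_*(s)$ is the tilted expectation of $\min(1,s/W_*)$. The same statements hold for $W_+$, with sums restricted to $\theta_i>1$. We call its mean $K_+$.

*The Poisson exponent.* We have $(I-A)^{-1}=I+A_1$, where $A_1$ is the Volterra operator with kernel $Ge^{J(t-t')}\sigma$. As $T\to\infty$,
$$\|A\|=O(T),\qquad\|A_1\|=O(1),\qquad\|A_1\|_{HS}^2=2\kappa T+O(1).$$
So the eigenvalues $\hat\theta_i$ of $\hat\Gamma$ lie in $[1/C,CT^2]$, and
$$\sum_i(1-1/\hat\theta_i)^2=\|A_1+A_1^*+A_1A_1^*\|_{HS}^2=O(T).$$
The sum $\sum\operatorname{ent}(\hat\theta_i)$ is the relative entropy of the measure with density $L_\infty$ when $\zeta=0$. By Girsanov's theorem it equals $\frac12\|A_1\|_{HS}^2$.

The space $H_0$ has codimension $m$. By the min-max principle, the $\theta_i$ interlace the $\hat\theta_i$ on each side of $1$, with a shift of at most $m$ places. Hence, for any $\psi\ge0$ that vanishes at $1$ and is monotone on each side of $1$,
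$$0\le\sum\psi(\hat\theta_i)-\sum\psi(\theta_i)\le2m\max_{[1/C,CT^2]}\psi.$$
It follows that $K_*=\kappa T+O(\log T)$ and that both variances are $O(T)$. By Chebyshev's inequality, $\Phi_*(e^{rT})$ tends to $0$ if $r<\kappa$ and to $1$ if $r>\kappa$. Theorem 1 and (F2) now give (a). Theorem 1 and (F3), with $s=e^{r'T}$ and $\kappa<r'<r$, give (b).

*The trace bound.* Choose coordinates in which $\sigma\sigma^\top=I$ and $\Sigma=\operatorname{diag}(1/(2\omega_l))$. Multiplying the Lyapunov equation by $\Sigma^{-1}$ and taking traces gives $\sum_l\omega_l=|\operatorname{tr}J|$. Define a nonnegative operator $M$ on $H_0$ by
$$\langle u,Mu\rangle=\sum_l\omega_l^2\int_0^T\Big(\int_0^t(\sigma u)_l\Big)^2dt.$$
Since $\lambda$ is constant, $H_0$ consists of the functions of mean zero. The nonzero eigenvalues of $M$ are therefore $(\omega_lT/\pi p)^2$ for $p\ge1$, and
$$\det(I+M)=\prod_l\frac{\sinh\omega_lT}{\omega_lT}.$$

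By A.1, $\operatorname{tr}(M\Gamma^{-1})$ is the integral of $\sum_l\omega_l^2\operatorname{Var}\chi_l(t)$ under (1), conditioned on $\xi(T)$. Conditioning a Gaussian process reduces variances, and the unconditioned covariance is at most $\Sigma$. So $\operatorname{tr}(M\Gamma^{-1})\le T\sum_l\omega_l/2$.

For $x\ge0$ we have $\log(1+x)-x/\theta\le2\operatorname{ent}(\theta)1_{\{\theta>1\}}$. Apply this with $x=\langle e_i,Me_i\rangle$ and $\theta=\theta_i$, sum over $i$, and use Hadamard's inequality. We obtain
$$K_+\ge\tfrac12\log\det(I+M)-\tfrac12\operatorname{tr}(M\Gamma^{-1})\ge\kappa_0T-O(\log T).$$
Chebyshev's inequality gives $\Phi_+(e^{rT})\to0$ for $r<\kappa_0$. Since $K_*\ge K_+$, we also get $\kappa\ge\kappa_0$. Equality occurs in Example 2.

Finally, by Lemma 4 and Proposition 3 below, the upper bound of Theorem 1 applies to the posterior of the segment on any fixed window. Under Assumption 3, the eigenvalues for that window are those for $T=\Delta$. An average of Cox laws is a Cox law, so (F2) gives (c). ∎

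### A.3: Proof of Proposition 1

An equilibrium with positive rates requires $m\ge2$. Rotate $\mathbb R^m$ so that $\sigma/|\sigma|$ is the first basis vector and $|\sigma|G=(-\gamma,b,0,\dots,0)^\top$. This rotation preserves $H_0$. With $F=\int_0^\cdot u_1$, we have
$$\langle u,(\Gamma-I)u\rangle=(\gamma^2+b^2)\|F\|^2-2b\langle F,u_2\rangle.$$
So $W_*$ is proportional to
$$\Psi=\exp\Big(b\int\beta_1\,d\beta_2-\tfrac12(\gamma^2+b^2)\int\beta_1^2\Big),$$
where $\beta_1,\beta_2$ are independent Brownian bridges on $[0,T]$.

Given $\beta_1$, the stochastic integral is centered normal with variance $\int\beta_1^2-T^{-1}(\int\beta_1)^2$. Put $x^2=(p(\gamma^2+b^2)-p^2b^2)T^2$ and $w=pbT$. Then
$$\mathbb E\Psi^p=\mathbb E\exp\Big(-\frac{x^2}{2T^2}\int\beta_1^2-\frac{w^2}{2T^3}\Big(\int\beta_1\Big)^2\Big).$$
Expand $\beta_1$ in its sine series. When the expectation is finite, it is the inverse square root of the determinant of a rank one perturbation of a diagonal operator. That determinant is
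$$\prod_{l\ge1}\Big(1+\frac{x^2}{\pi^2l^2}\Big)\cdot\Big(1+\sum_{l\text{ odd}}\frac{8w^2}{\pi^2l^2(\pi^2l^2+x^2)}\Big)=D(x,w).$$
Here we used $\sum_{l\text{ odd}}8/(\pi^2l^2+x^2)=(2/x)\tanh(x/2)$. Taking $p=1$ and $p=2$ gives (3).

For $p=2$, the expectation is finite exactly when the form
$$\int\dot F^2-2(b^2-\gamma^2)\int(F-\bar F)^2+2(b^2+\gamma^2)T\bar F^2$$
is positive definite on functions $F$ vanishing at $0$ and $T$. Here $\bar F$ is the mean of $F$. By Wirtinger's inequality, this holds if $2(b^2-\gamma^2)T^2<4\pi^2$. Otherwise it fails at $F=\sin(2\pi t/T)$. ∎

## Appendix B: Rigorous Treatment of the Large Volume Limit

Throughout, $\zeta$ is bounded and $V$ is large. The constants $C,c>0$ depend only on the network, $T$ and the bound on $\zeta$, and may change from line to line. Write $\|\xi\|=\sup_t|\xi(t)|$ and $\chi=\zeta+\nu\xi$. Fix $\varepsilon>0$ so small that $\|\xi\|\le2\varepsilon\sqrt V$ keeps $Z(t)/V$ well inside a ball in $U$ centered at $\bar z(t)$. For continuous $u\in H$, put
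$$S(u)=\sum_j\int_0^Tu_j\lambda_j^{-1/2}\,d\xi_j.$$

### B.1: The Unconditioned Process

Let $P$ be the law of the network started at $z_0$. Under $P_0$, let the $R_j$ be independent Poisson processes with intensities $V\lambda_j$. Extend the propensities by zero outside $\mathbb Z_+^n$. By Girsanov's formula [15] and nonexplosion, $dP=L\,dP_0$, where
$$\log L=\sum_j\Big(\int_0^T\log\frac{a_j(Z(t-))}{V\lambda_j}\,dR_j-\int_0^T(a_j(Z)-V\lambda_j)\,dt\Big).$$

**Lemma 1.** (a) For $0\le M\le\varepsilon\sqrt V$ we have $P(\|\xi\|>M)\le Ce^{-cM}$.

(b) Let $\zeta_V\to\zeta$. Under $P_0$, the vector $(\xi(T),S(u^1),\dots,S(u^p),L)$ converges in law to $(\xi^\infty(T),B(u^1),\dots,B(u^p),L_\infty)$. Moreover, $\lim_{b\to\infty}\limsup_VP(L>b)=0$.

**Proof.** (a) Stop when $|\xi|$ first exceeds $M$, and let $N=(R-\int a(Z))/\sqrt V$. Before stopping, $a_j\le CV$ and $|a-V\lambda|\le C\sqrt V(1+|\xi|)$. Gronwall's inequality gives $\sup|\xi|\le C(1+\sup|N|)$. The processes
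$$\exp\Big(\pm N_j-\int a_j\big(e^{\pm1/\sqrt V}-1\mp1/\sqrt V\big)dt\Big)$$
are supermartingales, and the integrals in them are bounded by $C$. Hence $P(\sup|N|>x)\le Ce^{-cx}$.

(b) Put $\epsilon_j=a_j(Z(t-))/(V\lambda_j)-1$. Then
$$\log L=\sum_j\Big(\int\sqrt V\log(1+\epsilon_j)\,d\xi_j+\int V\lambda_j\big(\log(1+\epsilon_j)-\epsilon_j\big)dt\Big).$$
Stop when $|\xi|$ exceeds $V^{1/10}$, which happens with $P_0$-probability $o(1)$. Before that time,
$$\epsilon_j=(V\lambda_j)^{-1/2}(G\chi(t-))_j+O(V^{-4/5}).$$
Taylor expansion and the Itô isometry give
$$\log L=\sum_j\int(G\chi(t-))_j\lambda_j^{-1/2}d\xi_j-\frac12\int|G\chi|^2dt+o_{P_0}(1).$$
The martingales $\xi$ and $\xi^\infty$ have the same covariance and the same deterministic bracket. So these integrals, and the $S(u)$, are approximated in $L^1$ by Riemann sums, uniformly in $V$. The finite-dimensional central limit theorem gives the convergence.

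Finally, $\mathbb E_0L=1=\mathbb EL_\infty$. Thus $L$ is uniformly integrable, and $P(L>b)=\mathbb E_0[L;L>b]$ is uniformly small. ∎

### B.2: Adding Events to a Path

Conditioning on exact counts selects an event of small probability. We control it by adding events, which spreads its mass over many other count vectors.

**Lemma 2.** Let $1\le M\le\varepsilon\sqrt V$ and $\|\xi\|\le M+1$. Adding one event to the path changes $\log L$ by at most $CM/\sqrt V$.

**Proof.** Add an event of channel $i$ at time $\tau$. Its own factor contributes $\log(a_i(Z(\tau-))/V\lambda_i(\tau))=O(M/\sqrt V)$. After $\tau$ the state is shifted by $\nu_i$. Put $\phi_j(t)=\nabla\alpha_j(\bar z(t))\cdot\nu_i$. By Assumption 1,
$$a_j(Z+\nu_i)-a_j(Z)=\phi_j+O(M/\sqrt V),\qquad\log\frac{a_j(Z+\nu_i)}{a_j(Z)}=\frac{\phi_j/\lambda_j+O(M/\sqrt V)}{V}.$$
Since $R_j(T)\le CV$, the remaining change in $\log L$ is
$$V^{-1/2}\sum_j\int_{(\tau,T]}\frac{\phi_j}{\lambda_j}\,d\xi_j+O(M/\sqrt V).$$
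The functions $\phi_j/\lambda_j$ are $C^1$, so integration by parts bounds each integral by $CM$. ∎

For each $j$, take an infinite i.i.d. sequence of times with density $\lambda_j/\Lambda_j(T)$, independently over $j$. Let $R^k$ be the path using the first $k_j$ times in channel $j$. Its law $\rho_k$ is $P_0(\cdot\mid R(T)=k)$. Write $p_0(k)=P_0(R(T)=k)$.

**Lemma 3.** Let $\mathsf C$ be a matrix with $m$ columns and rank $r$. For every vector $w$, every $1\le M\le\varepsilon\sqrt V$, every real $M'$ and every $b\ge0$,
$$P\big(\mathsf CR(T)=w,\ M'<\|\xi\|\le M,\ L>b\big)\le C\Big(\frac M{\sqrt V}\Big)^rP\big(\|\xi\|>M'-1,\ L>b/C\big).\tag{5}$$
Consequently, for each fixed $M\ge1$,
$$\limsup_V\ \sup_w\ V^{r/2}P\big(\mathsf CR(T)=w,\ \|\xi\|>M\big)\le Ce^{-cM}.\tag{6}$$

**Proof.** Select $r$ independent columns of $\mathsf C$. Let $\mathcal D$ be the set of $d\in\mathbb Z_+^m$ supported on those columns with all $d_j\le\sqrt V/(mM)$. Then $|\mathcal D|\ge(\sqrt V/(mM))^r$.

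Suppose that $R^k$ has $\|\xi\|\le M$, and let $d\in\mathcal D$. Passing to $R^{k+d}$ adds at most $\sqrt V/M$ events. This changes $\|\xi\|$ by at most $1$ and, by Lemma 2, changes $\log L$ by at most $C$. Also $|k-V\Lambda(T)|\le M\sqrt V$, so
$$\frac{p_0(k)}{p_0(k+d)}=\prod_j\prod_{l=1}^{d_j}\frac{k_j+l}{V\Lambda_j(T)}\le\Big(1+\frac{CM}{\sqrt V}\Big)^{\sqrt V/M}\le C.$$
Therefore
$$P\big(R(T)=k,\ M'<\|\xi\|\le M,\ L>b\big)\le C\,P\big(R(T)=k+d,\ \|\xi\|>M'-1,\ L>b/C\big).$$
The vectors $k+d$ with $\mathsf Ck=w$ and $d\in\mathcal D$ are distinct. Summing over them proves (5).

For (6), sum (5) with $b=0$ over dyadic ranges of $\|\xi\|$ between $M$ and $\varepsilon\sqrt V$, and apply Lemma 1(a). The range beyond $\varepsilon\sqrt V$ has probability at most $Ce^{-c\varepsilon\sqrt V}$. ∎

### B.3: Conditioning on Counts and on the Snapshot

For $x=(z_0,k)$, let $\pi_x$ be the law of the network started at $z_0$, given $R(T)=k$. Thus $d\pi_x/d\rho_k=L/\mathbb E_{\rho_k}L$.

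**Proposition 2.** Let $(\zeta_V,\eta_V)\to(\zeta,\eta)$, and let $u^1,\dots,u^p\in H_0$ be continuous. Under $\rho_k$, the variable $L$ is asymptotically uniformly integrable, and
$$\big(S(u^1),\dots,S(u^p),\log L\big)\Rightarrow\big(B(u^1),\dots,B(u^p),\ell(\zeta,\eta)\big).$$
Consequently:

(i) $V^{m/2}P(R(T)=k)\to\mathsf n_\zeta(\eta)$.

(ii) Under $\pi_x$, $\|\xi\|$ is tight. Any finitely many $S(e_i)$ with $\theta_i\ne1$ converge jointly to independent $N(\mu_i,1/\theta_i)$ variables.

**Proof.** Under $\rho_k$, $\|\xi\|$ is tight by the Dvoretzky–Kiefer–Wolfowitz inequality. Fix $\delta\in(0,1/m)$ and condition $P_0$ on $\xi(T)\in\eta_V+[0,\delta]^m$. By Lemma 1(b) and (4), the vector converges to the asserted limit, with $\eta$ replaced by an independent random point of $\eta+[0,\delta]^m$.

This conditioned path can be realized as $R^{k+d}$, with at most $m\delta\sqrt V$ added events. When $R^k$ has $\|\xi\|\le M$, the additions change each $S(u)$ by $O(\delta)$ and change $\log L$ by $O(M\delta)$, by Lemma 2. Let $V\to\infty$, then $\delta\to0$, then $M\to\infty$. Since $\ell$ is continuous in $\eta$ in probability, the convergence follows.

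By Stirling's formula, $V^{m/2}p_0(k)$ converges to the density of $\xi^\infty(T)$ at $\eta$. Apply (5) and (6) with $\mathsf C=I$ to obtain
$$\limsup_V\mathbb E_{\rho_k}[L;L>b]\le C'e^{-cM}+C'M^m\limsup_VP(L>b/C),$$
where $C'$ may depend on $\eta$. Let $b\to\infty$ and then $M\to\infty$. By Lemma 1(b), this gives uniform integrability. Statements (i) and (ii) now follow from A.1. ∎

Call a sequence of path laws *regular* if it has the form $\sum_xp_V(x)\pi_x$, with $(\zeta,\eta)$ tight under $p_V$.

**Lemma 4.** Under Assumptions 1 and 2, $\pi_V$ is regular. So is its restriction to any fixed time window.

**Proof.** Let $r=\operatorname{rank}\nu''$. The integer solutions of $\nu''k=y-y_0$ form a translate of a fixed lattice of rank $m-r$. By Assumption 2, its affine span passes within $O(\sqrt V)$ of $V\Lambda(T)$. So at least $cV^{(m-r)/2}$ solutions have $\eta$ in a fixed ball. Proposition 2(i) holds along every convergent sequence, hence uniformly on that ball. Thus $P(Y(T)=y)\ge cV^{-r/2}$, with $c$ now depending on the constants in Assumption 2.

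Applying (6) with $\mathsf C=\nu''$ shows that $\|\xi\|$ is tight under $\pi_V$. On a window $[t_1,t_2]$, the scaled initial state $\chi(t_1)$ and the scaled counts $\xi(t_2)-\xi(t_1)$ are therefore tight. Given these, the Markov property shows that the segment is independent of the observation and has the corresponding law $\pi_x$. ∎

### B.4: The Upper Bound

We use Anderson's inequality [16]. If $f\ge0$ is even and integrable with convex superlevel sets, and $F$ is convex and symmetric, then $\int_Ff(v-h)\,dv\le\int_Ff(v)\,dv$ for every $h$.

**Proposition 3.** Under Assumption 1, let $\pi_V$ be any regular sequence. Then $\limsup_VO_s(\pi_V,Q_V)\le\Phi_*(s)$ for all Poisson schemes $Q_V$. For Cox schemes the same holds with $\Phi_+$.

**Proof.** *Step 1: independent times can only shift the limit.* Fix a sequence $x=x_V$ with $(\zeta_V,\eta_V)\to(\zeta,\eta)$. Let $q_x$ be the path law obtained from arbitrary time densities $f_j$, depending on $V$. Fix a finite nonempty set $\mathcal I$ of indices with $\theta_i\ne1$. Put $S=(S(e_i))_{i\in\mathcal I}$ and $E_V=\{\|\xi\|\le V^{1/4}\}$, so that $\pi_x(E_V)\to1$.

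We claim that every subsequence has a further subsequence along which one of the following holds.

- **Escape:** $q_x(E_V\cap\{S\in F\})\to0$ for every bounded set $F$.
- **Shift:** under $q_x$, $S\Rightarrow N(h,I)$ for some vector $h$.

To see this, pass to a subsequence on which $\int_0^tf_j$ converges for all $j$ and all rational $t$. Suppose some limit differs from $\Lambda_j(t)/\Lambda_j(T)$. Then $\xi_j(t)$ has mean of order $\sqrt V$ and bounded variance, so $q_x(E_V)\to0$.

Otherwise each $f_j$ converges weakly to $\lambda_j/\Lambda_j(T)$. Then $S-\mathbb ES$ is a sum of independent centered terms of size $O(V^{-1/2})$. Since the $e_i$ are continuous and lie in $H_0$, its covariance converges to $(\langle e_i,e_l\rangle)=I$. Lindeberg's theorem gives $S-\mathbb ES\Rightarrow N(0,I)$. Along a further subsequence, $\mathbb ES$ either converges or tends to infinity. This proves the claim.

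*Step 2: Poisson schemes with fixed counts.* In the escape case, $O_s(\pi_x,q_x)\to0$, because $S$ is tight under $\pi_x$.

In the shift case, let $p_1$ be the density of $\bigotimes_{i\in\mathcal I}N(\mu_i,1/\theta_i)$ and $p_2$ that of $N(h,I)$. Use the event $\{p_1(S)>sp_2(S)\}$ in the definition of $O_s$. Its boundary is a Lebesgue null quadric, so
$$\limsup O_s(\pi_x,q_x)\le\int\min(p_1,sp_2)=\int_0^\infty\operatorname{vol}\big(\{p_1>t\}\cap\{sp_2>t\}\big)\,dt.$$
By Anderson's inequality, each volume is largest when the two ellipsoids are concentric. The right side is thus at most $\mathbb E\min(W_{\mathcal I},s)$, where $W_{\mathcal I}$ is the partial product of $W_*$ over $\mathcal I$. Letting $\mathcal I$ increase gives the bound $\Phi_*(s)$. If all $\theta_i=1$, the bound $\min(1,s)$ is trivial.

*Step 3: Cox schemes with fixed counts.* Now take $\mathcal I\subset\{i:\theta_i>1\}$. If there are no such indices, the bound is again trivial. The set $F=\{g:W_{\mathcal I}(g)>s\}$ is a bounded centered ellipsoid or is empty. Let
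$$E=E_V\cap\{S-(\mu_i)_{i\in\mathcal I}\in F\},$$
which does not depend on the time densities. By Step 1 and Anderson's inequality,
$$\limsup_V\ \sup_{(f_j)}q_x(E)\le N(0,I)(F).$$
This bound passes to mixtures of the $q_x$. With Proposition 2(ii), it gives $\limsup\{\pi_x(E^c)+sq_x(E)\}\le\mathbb E\min(W_{\mathcal I},s)$ for every mixture. Letting $\mathcal I$ increase gives the bound $\Phi_+(s)$.

*Step 4: arbitrary count laws.* Write $\Phi$ for $\Phi_*$ or $\Phi_+$, according to the class. Steps 2 and 3 hold along all convergent sequences. So $O_s(\pi_x,q_x)\le\Phi(s)+o(1)$, uniformly over admissible $q_x$ and over $(\zeta,\eta)$ in bounded sets. This is also uniform in $s\ge0$: the overlap is nondecreasing and at most one, while $\Phi$ increases continuously from $0$ to $1$, so finitely many values of $s$ suffice for any given tolerance.

Write $Q_V=\sum_xq_V(x)q_x$. Summing over $x$ with $p_V(x)>0$, tightness and Jensen's inequality give
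$$\begin{aligned}O_s(\pi_V,Q_V)&=\sum_xp_V(x)\,O_{sq_V(x)/p_V(x)}(\pi_x,q_x)\\&\le\sum_xp_V(x)\,\Phi\Big(\frac{s\,q_V(x)}{p_V(x)}\Big)+o(1)\le\Phi(s)+o(1).\qquad∎\end{aligned}$$

### B.5: Proof of Theorem 1

Lemma 4 and Proposition 3 give the upper bounds. It remains to attain them.

*Counts.* Let $q_V$ be the count law of Algorithm 1 and $p_V$ the posterior count law. By Proposition 2(i), their unnormalized masses are asymptotically proportional, uniformly for bounded $\eta$. The variable $\eta$ is tight under $p_V$ by Lemma 4. It is tight under $q_V$ by the Gaussian decay of $\mathsf n_\zeta$ and the lattice count in that lemma. Hence $\sum_k|p_V(k)-q_V(k)|\to0$. It therefore suffices to compute the limit of $O_s(\pi_x,q_x)$ along sequences with $(\zeta_V,\eta_V)\to(\zeta,\eta)$.

*Times.* For a continuous $u\in H_0$, let $q^u$ use the densities $f_j\propto\lambda_j\exp(u_j/\sqrt{V\lambda_j})$. Since $\int\sqrt{\lambda_j}\,u_j=0$, expanding the normalizing constants gives
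$$\log\frac{dq^u}{d\rho_k}=S(u)-\frac12\|u\|^2+o(1).$$
This is uniform for $u$ in bounded subsets of a finite-dimensional space of continuous functions.

Take $u=\mu(\zeta_V,\eta_V)$. By Proposition 2, the pair $(d\pi_x/d\rho_k,\ dq^u/d\rho_k)$ converges in law under $\rho_k$. Its limit is the pair of densities of $\bigotimes N(\mu_i,1/\theta_i)$ and $\bigotimes N(\mu_i,1)$ with respect to $\bigotimes N(0,1)$. The first component is uniformly integrable, so the overlaps converge. After translation by $\mu$, the limiting overlap is $\Phi_*(s)$. This proves the Poisson case.

*Random intensities.* Now use $u=\mu+h$, where $h$ is random and takes finitely many values in the span of the $e_i$ with $\theta_i<1$. The same argument shows that the overlap converges to
$$O_s\Big(\bigotimes N(0,1/\theta_i),\ \mathbb E_h\bigotimes N(h_i,1)\Big).$$
Let $h$ approximate a vector with independent $N(0,1/\theta_i-1)$ coordinates at finitely many indices with $\theta_i<1$, and let that set of indices increase. Gaussian convolution turns weak approximation into approximation in total variation. By Kakutani's theorem, the second measure can thus be made arbitrarily close in total variation to $\bigotimes N(0,\max(1,1/\theta_i))$.

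This last measure agrees with the first in every coordinate with $\theta_i\le1$, so their overlap is $\Phi_+(s)$. A diagonal choice of the law of $h$ as $V\to\infty$ gives one sequence of Cox schemes attaining $\Phi_+(s)$ for all $s$.

In both constructions, every feasible count vector has positive probability and all time densities are positive. Hence $\pi_V\ll Q_V$. ∎
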